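# Convergence thresholds for the extragradient-like method with a damped predictor

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a monotone, $k$-Lipschitz mapping on a closed convex subset $C$ of a Hilbert space, with a solvable variational inequality. The extragradient-like method of Ceng, Hadjisavvas and Wong evaluates $A$ at the damped predictor $(1-\gamma)x+\gamma P_C(x-\lambda Ax)$ and requires $\gamma\to1$. We ask how much damping can be kept. For constant $\gamma\in(1/2,1]$, the damped extragradient iteration converges weakly whenever $\lambda^2k^2<(2\gamma-1)/(\gamma^2+(1-\gamma)^2)$, although it need not be Fejér monotone. Periodic orbits on regular polygons show that this bound is asymptotically sharp as $\gamma\downarrow1/2$. In that limit, constraints reduce the largest safe step by exactly the factor $\sqrt2$. When a nonexpansive mapping is inserted, every constant damping can fail. For the resulting Mann-type iteration, with the usual bounds on steps and weights, a nonincreasing damping sequence guarantees weak convergence on all solvable problems if and only if it is square summable.

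**Keywords** Extragradient-like method · Variational inequality · Monotone mapping · Nonexpansive mapping · Regularized gap function · Periodic orbit

**Mathematics Subject Classification** 47J20 · 47H09 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The mapping $A:C\to H$ is monotone and $k$-Lipschitz, with $k>0$:
$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|\le k\|x-y\|,\qquad \forall x,y\in C.$$
We write $\Omega_A$ for the set of $x^*\in C$ that solve the variational inequality
$$\langle Ax^*,z-x^*\rangle\ge0,\qquad\forall z\in C,$$
and $F(S)$ for the fixed point set of a nonexpansive mapping $S:C\to C$.

Several methods for finding a point of $F(S)\cap\Omega_A$ start from $x_0\in C$ and use the points
$$\begin{cases}y_n=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nSt_n.\end{cases}\tag{1}$$
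Here and below, $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and $\alpha_n+\beta_n\le1$. Korpelevich's extragradient method [9] is the case $\gamma_n=1$, $x_{n+1}=t_n$. Nadezhkina and Takahashi brought in the mapping $S$.

**Theorem 1** [10] *Suppose that $F(S)\cap\Omega_A\ne\emptyset$, $\alpha_n=0$, $\gamma_n=1$, $\lambda_n\in[a,b]\subset(0,1/k)$ and $\beta_n\in[c,c']\subset(0,1)$. Then the iteration $x_{n+1}=z_n$ converges weakly to a point of $F(S)\cap\Omega_A$.*

Ceng and Yao [4] used a damped predictor, $\gamma_n<1$, in a viscosity scheme with summable steps. Ceng, Hadjisavvas and Wong kept the steps away from zero and added the hybrid update
$$\begin{cases}C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{2}$$

**Theorem 2** [3, Theorem 5] *Suppose that $F(S)\cap\Omega_A\ne\emptyset$, $\lambda_n\in[a,b]\subset(0,1/(2k))$, $\alpha_n\to0$, $\liminf\beta_n>0$, $\gamma_n>3/4$ and $\gamma_n\to1$. With $\varepsilon_n=(3-3\gamma_n+\alpha_n)b^2\|Ax_n\|^2$, the iteration (1)–(2) converges strongly to $P_{F(S)\cap\Omega_A}x_0$.*

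Later work, such as [11], enlarged the class of mappings $S$. We ask instead whether the damping has to disappear. The basic case is the iteration
$$x_{n+1}=P_C\Big(x_n-\lambda A\big((1-\gamma)x_n+\gamma P_C(x_n-\lambda Ax_n)\big)\Big)\tag{3}$$
with constant $\gamma$ and $\lambda$. For $C=H$, a short computation shows that convergence is guaranteed exactly when $\gamma^2\lambda^2k^2<2\gamma-1$. With constraints, the usual argument breaks down: for every $\gamma<1$ and every $\lambda>0$, a step of (3) can increase the distance to a solution. We know of no earlier convergence theorem for (3) with $\gamma<1$, general $C$ and general monotone Lipschitz $A$. The methods of Iusem and Svaiter [8] and Solodov and Svaiter [14] also evaluate $A$ on the segment from $x_n$ to $P_C(x_n-\lambda Ax_n)$, but they use a line search and a separating hyperplane to enforce Fejér monotonicity.

The closest results concern reduced extrapolation in other algorithms. Banert, Upadhyaya and Giselsson [1] found the sharp step range of the Chambolle–Pock method, which has a bilinear coupling, for extrapolation coefficients above $1/2$. Ou, Themelis and Latafat [13] proved convergence of the forward-reflected-backward method for nonlinear monotone mappings and every reflection coefficient $r>1/2$. As $r\downarrow1/2$, their step bound has order $2r-1$, while their counterexample only excludes steps beyond order $\sqrt{2r-1}$.

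For (3) we determine both the order and the leading constant. We prove weak convergence when
$$\lambda^2k^2<\frac{2\gamma-1}{\gamma^2+(1-\gamma)^2}.$$
At $\gamma=1$ this is Korpelevich's sharp condition. As $\gamma\downarrow1/2$, it allows only $1/\sqrt2$ of the unconstrained step, and planar examples show that this loss is real. For a fixed $\gamma\in(1/2,1)$ we obtain two-sided bounds on the threshold, but not its exact value.

The same estimates explain the hypothesis $\gamma_n\to1$ of Theorem 2. It is superfluous for $x_{n+1}=t_n$, and it cannot be omitted for (2). For $x_{n+1}=z_n$ it is too weak: under the bounds on $\lambda_n$ and $\beta_n$ in Theorem 1, a nonincreasing sequence $\alpha_n+1-\gamma_n$ guarantees convergence exactly when it is square summable.

Section 2 collects the tools, Section 3 treats (3), and Section 4 deals with variable parameters and the mapping $S$.

## 2 Preliminaries

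For $w,w'\in H$ and $z\in C$, the projection satisfies
$$\langle w-P_Cw,z-P_Cw\rangle\le0,\tag{4}$$
$$\|P_Cw-z\|^2\le\|w-z\|^2-\|w-P_Cw\|^2,\tag{5}$$
and it is firmly nonexpansive: $\|P_Cw-P_Cw'\|^2\le\langle w-w',P_Cw-P_Cw'\rangle$. Relation (4) characterizes $P_Cw$, and says that $w-P_Cw$ lies in the normal cone $N_C(P_Cw)$. By Minty's lemma, for $x^*\in C$,
$$x^*\in\Omega_A\iff\langle Az,z-x^*\rangle\ge0,\quad\forall z\in C.\tag{6}$$

For $\lambda>0$ we use the following multiple of Fukushima's regularized gap function [6]:
$$G(x)=\max_{z\in C}\big\{2\lambda\langle Ax,x-z\rangle-\|x-z\|^2\big\},\qquad x\in C.$$
The maximum is attained at $P_C(x-\lambda Ax)$. Thus, with $u=x-P_C(x-\lambda Ax)$,
$$0\le G(x)=2\lambda\langle Ax,u\rangle-\|u\|^2.\tag{7}$$

We need Opial's lemma and the demiclosedness principle; see [12].

**Proposition 3** (a) *Let $\emptyset\ne K\subseteq H$. If $\lim\|x_n-x^*\|$ exists for each $x^*\in K$, and all weak cluster points of $\{x_n\}$ lie in $K$, then $\{x_n\}$ converges weakly to a point of $K$.*

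(b) *If $x_n\in C$ and $x_n-Sx_n\to0$, then all weak cluster points of $\{x_n\}$ lie in $F(S)$.*

**Lemma 4** *Let $\{x_n\}\subset C$ be bounded, $\lambda_n\ge a>0$ and $p_n=P_C(x_n-\lambda_nAx_n)$. If $u_n=x_n-p_n\to0$, then all weak cluster points of $\{x_n\}$ lie in $\Omega_A$.*

*Proof* For $z\in C$, monotonicity and (4) give
$$\langle Az,z-x_n\rangle\ge\langle Ax_n,z-x_n\rangle\ge\lambda_n^{-1}\langle u_n,z-p_n\rangle-\langle Ax_n,u_n\rangle.$$
The right side tends to $0$. Since $C$ is weakly closed, (6) applies. □

## 3 The main convergence result

Fix $\gamma\in[0,1]$. Call $s>0$ *admissible* if (3), with $\lambda=s/k$, converges weakly to a point of $\Omega_A$ for all $H,C,k,A$ with $\Omega_A\ne\emptyset$ and all $x_0\in C$. A Lipschitz constant can always be increased, so every positive number below an admissible one is admissible.

Let $s^*(\gamma)$ be the supremum of the admissible numbers, or $0$ if there are none. Define $s^\circ(\gamma)$ in the same way using only problems with $C=H$. Clearly $s^*\le s^\circ$.

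**Theorem 5** *Let $\gamma\in[0,1]$, and put*
$$\mu=1-\gamma,\qquad \kappa=2\gamma-1,\qquad \tau=\frac{\kappa}{\gamma^2+\mu^2}.$$

(i) *Let $A$ be monotone and $k$-Lipschitz with $\Omega_A\neq\emptyset$. If $\gamma>1/2$ and $0<\lambda k<\sqrt\tau$, then (3) converges weakly to a point of $\Omega_A$. For each $x^*\in\Omega_A$, the function $V(x)=\|x-x^*\|^2+\mu G(x)$ satisfies*
$$V(x_{n+1})\le V(x_n)-\gamma^2(\tau-\lambda^2k^2)\,\|x_n-P_C(x_n-\lambda Ax_n)\|^2.\tag{8}$$

(ii) *If $\gamma\le1/2$, then $s^*(\gamma)=s^\circ(\gamma)=0$. If $\gamma>1/2$, then $s^\circ(\gamma)=\sqrt\kappa/\gamma$.*

(iii) *Let $1/2<\gamma<1$, and let $N\ge5$ be an integer with $\gamma\kappa\le2\mu\tan^2(\pi/N)$. There are a skew linear mapping $A$ on a regular $N$-gon and a step with $\lambda k\le2\tan(\pi/N)$ for which (3) has an orbit of period $N$.*

(iv) *As $\gamma\downarrow1/2$,*
$$s^*(\gamma)=\sqrt{2(2\gamma-1)}+O(2\gamma-1),\qquad \frac{s^*(\gamma)}{s^\circ(\gamma)}\to\frac1{\sqrt2}.$$

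*Proof* We first fix notation for one iteration from $x\in C$, with any $\gamma\in[0,1]$ and $\lambda>0$. Put $B=\lambda A$, $s=\lambda k$ and
$$p=P_C(x-Bx),\qquad y=\mu x+\gamma p,\qquad t=P_C(x-By),$$
$$u=x-p,\quad d=x-t,\quad v=t-p=u-d,\quad e=Bx-By,\quad f=Bx-Bt.$$
Then $x-y=\gamma u$ and $y-t=d-\gamma u=\mu u-v$. The assumptions on $A$ and the firm nonexpansiveness of $P_C$ give
$$\begin{gathered}\langle e,u\rangle\ge0,\qquad \langle f,d\rangle\ge0,\qquad \|v\|^2\le\langle e,v\rangle,\\ \|e\|\le\gamma s\|u\|,\qquad\|f-e\|\le s\|d-\gamma u\|.\end{gathered}\tag{9}$$
Finally, let $\eta=u-Bx\in N_C(p)$ and $D=-\langle\eta,v\rangle\ge0$.

**Step 1.** We estimate the distance from $t$ to $x^*\in\Omega_A$.

By (5) and (6),
$$\begin{aligned}\|t-x^*\|^2&\le\|x-x^*\|^2-\|d\|^2+2\langle By,x^*-t\rangle\\&\le\|x-x^*\|^2-\|d\|^2+2\langle By,y-t\rangle.\end{aligned}$$
Since $By=Bx-e$ and $Bx=u-\eta$,
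$$\langle By,y-t\rangle=\mu\langle Bx,u\rangle-\langle u,v\rangle-D-\langle e,d-\gamma u\rangle.$$
Also $\|d\|^2+2\langle u,v\rangle=\|u\|^2+\|v\|^2$. Using (7), we obtain
$$\|t-x^*\|^2\le\|x-x^*\|^2+\mu G(x)-M-2D,\tag{10}$$
where
$$M=\gamma\|u\|^2+\|v\|^2+2\langle e,d-\gamma u\rangle.$$
By (9), $M\ge\gamma\|u\|^2+\|v\|^2-2\langle e,v\rangle\ge\gamma\|u\|^2-\|e\|^2$. Hence also
$$\|t-x^*\|^2\le\|x-x^*\|^2+2\mu\langle Bx,u\rangle-(1-\gamma^2s^2)\|u\|^2.\tag{11}$$

**Step 2.** We bound the gap at $t$ by means of the normal vector at $p$.

For $z\in C$ we have $\langle\eta,t-z\rangle\ge\langle\eta,t-p\rangle=-D$. Therefore
$$2\langle Bt,t-z\rangle-\|t-z\|^2\le2\langle Bt+\eta,t-z\rangle-\|t-z\|^2+2D\le\|Bt+\eta\|^2+2D.$$
As $Bt+\eta=u-f$, this gives $G(t)\le\|u-f\|^2+2D$. Combining with (10) and discarding $2\gamma D\ge0$, we get
$$V(x)-V(t)\ge\Phi:=M-\mu\|u-f\|^2.\tag{12}$$

**Step 3.** We show that $\Phi\ge\gamma^2(\tau-s^2)\|u\|^2$ if $\gamma>1/2$ and $s^2\le\tau$.

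We write $\Phi$ as a sum of squares and of multiples of the inequalities (9), as is customary in performance estimation [5]. Put $E=e/\gamma$ and
$$\sigma=\gamma^2+\mu^2,\qquad m=1-\mu\tau,\qquad\nu=\gamma-\mu^2\tau,\qquad\omega=\frac{\mu^2}{\sigma m}.$$
Since $0<\tau\le1$ and $\mu<1/2$, we have $m,\nu>0$ and $\omega\ge0$. The identity we need is
$$\begin{aligned}\Phi={}&\frac1\gamma\|\gamma(u-E)-\nu d+\mu f\|^2+\omega\|u-md-\kappa E\|^2\\&+\frac\mu\gamma\big(\tau\|d-\gamma u\|^2-\|f-\gamma E\|^2\big)+(\gamma^2+\kappa^2\omega)\big(\tau\|u\|^2-\|E\|^2\big)\\&+2(\gamma\mu+\kappa\omega)\langle E,u\rangle+\frac{2\mu\nu}{\gamma}\langle f,d\rangle.\end{aligned}\tag{13}$$
To check it, expand the left side:
$$\Phi=2\gamma\|u\|^2-2\langle u,d\rangle+\|d\|^2+2\gamma\langle E,d\rangle-2\gamma^2\langle E,u\rangle+2\mu\langle f,u\rangle-\mu\|f\|^2.$$
The coefficients of $\|E\|^2$, of $\langle E,u\rangle$ and of the four products involving $f$ agree on inspection. For the others, use $\sigma\tau=\kappa$ and
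$$\sigma=1-2\gamma\mu=\gamma\kappa+\mu=\gamma-\mu\kappa=\kappa^2+2\gamma\mu=\kappa+2\mu^2.$$
These imply $\gamma/\sigma=1+\mu\tau$ and $1+\kappa^2\tau=2\gamma m$. On the right side of (13), the coefficients of $2\langle E,d\rangle$, $-2\langle u,d\rangle$, $\gamma^{-1}\|d\|^2$ and $\|u\|^2$ are then, respectively,
$$\begin{aligned}\nu+\kappa\omega m&=\nu+\mu^2\tau=\gamma,\\ \nu+\omega m+\mu\tau&=\gamma+\mu(\gamma\kappa+\mu)/\sigma=1,\\ \nu^2+\gamma\omega m^2+\mu\tau&=\nu^2+\mu^2(1-\mu^2\tau^2)+\mu\tau=\sigma+\mu\kappa=\gamma,\\ \gamma+\gamma\tau+\omega(1+\kappa^2\tau)&=\gamma+\gamma(\kappa+2\mu^2)/\sigma=2\gamma.\end{aligned}$$
This proves (13). By (9), all six terms in (13) are nonnegative, and the fourth is at least $\gamma^2(\tau-s^2)\|u\|^2$.

**Step 4.** We prove (i).

Steps 2 and 3 give (8). Since $G\ge0$, the sequence $\{x_n\}$ is bounded, $\sum\|u_n\|^2<\infty$, and $V(x_n)$ converges. By (7), $G(x_n)\to0$. Hence $\|x_n-x^*\|$ converges for every $x^*\in\Omega_A$. Lemma 4 and Proposition 3(a) give weak convergence.

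**Step 5.** We prove (ii).

If $C=H$, then $u=Bx$ and (11) becomes
$$\|t-x^*\|^2\le\|x-x^*\|^2-(\kappa-\gamma^2s^2)\|u\|^2.$$
Thus (3) converges weakly when $\gamma^2s^2<\kappa$, as in Step 4.

Conversely, view $\mathbb C$ as the Euclidean plane and take $Az=-ikz$. Then $\Omega_A=\{0\}$ and $t=(1+is-\gamma s^2)x$, so
$$|t|^2=\big(1+s^2(\gamma^2s^2-\kappa)\big)|x|^2.$$
If $\gamma^2s^2\ge\kappa$, no nonzero orbit tends to $0$.

**Step 6.** We prove (iii).

Rotation-invariant cycles were used for the heavy-ball method in [7]. In our example the mapping is linear and the constraint produces the cycle. Keep $Az=-ikz$, put $\theta=\pi/N$, and let
$$C=\{z\in\mathbb C:\operatorname{Re}(z\,\mathrm e^{-2ij\theta})\le1,\ j=0,\dots,N-1\}.$$
The normal cone at the vertex $\hat p=1+i\tan\theta$ is generated by $1$ and $\mathrm e^{2i\theta}$.

Define $\psi\in(0,\theta)$ by $\sin2\psi=(\mu/\gamma)\sin2\theta$. The sum-to-product formulas give $\tan(\theta-\psi)=\kappa\tan(\theta+\psi)\le\kappa\tan2\theta$. The hypothesis on $N$ gives
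$$\tan\psi\tan2\theta\ge\frac{\mu}{2\gamma}\sin2\theta\tan2\theta\ge\frac{2\mu}{\gamma}\tan^2\theta\ge\kappa.$$
Consequently
$$\tan(\theta-\psi)\le\tan\psi\,\tan^22\theta.\tag{14}$$
From here on we use only $N\ge5$ and (14). Choose
$$x=1-i\tan\psi=\frac{\mathrm e^{-i\psi}}{\cos\psi},\qquad s=\frac{2\sin\theta\cos(\theta-\psi)}{\cos\psi}=\sin2\theta\,(1+\tan\theta\tan\psi).\tag{15}$$
Then $x\in C$ and $s\le2\tan\theta$. Expanding $\sin(\theta+\psi)=\sin(2\theta-(\theta-\psi))$, we find
$$s-\tan\psi-\tan\theta=\frac{\cos2\theta\,\sin(\theta-\psi)}{\cos\theta\cos\psi}=s\,\frac{\tan(\theta-\psi)}{\tan2\theta}.$$
It follows that
$$x-Bx-\hat p=(1+is)x-\hat p=s\Big(\tan\psi+i\,\frac{\tan(\theta-\psi)}{\tan2\theta}\Big).$$
By (14), this vector has argument in $[0,2\theta]$. It therefore lies in $N_C(\hat p)$, and $p=\hat p$.

Next,
$$\frac{\tan\theta-\tan(\theta-\psi)}{\tan(\theta-\psi)+\tan\psi}=\frac{\sin2\psi}{\sin2\theta}=\frac\mu\gamma.$$
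Hence $y=\mu x+\gamma p=1+i\tan(\theta-\psi)=\mathrm e^{i(\theta-\psi)}/\cos(\theta-\psi)$, and
$$x-By=x+isy=(1+2i\,\mathrm e^{i\theta}\sin\theta)\,x=\mathrm e^{2i\theta}x.$$
This point belongs to $C$, so it equals $t$. Rotation by $2\theta$ commutes with both $A$ and $P_C$. The orbit of $x$ is therefore $x_n=\mathrm e^{2in\theta}x$, which has period $N$.

**Step 7.** We prove (iv).

Since $\gamma^2+\mu^2=(1+\kappa^2)/2$, part (i) gives $s^*(\gamma)\ge\sqrt{2\kappa/(1+\kappa^2)}$. For the upper bound, let $r=\sqrt{\gamma\kappa/(2\mu)}$ and $N=\lfloor\pi/r\rfloor$. When $\gamma$ is close to $1/2$, we have $N\ge5$ and $\tan(\pi/N)\ge r$. Part (iii) then gives
$$s^*(\gamma)\le2\tan(\pi/N)=2r+O(r^2)=\sqrt{2\kappa}+O(\kappa).$$
Finally, $s^\circ(\gamma)\sim2\sqrt\kappa$ by (ii). □

**Remark 6** Consider $\gamma=3/4$, the lower bound on $\gamma_n$ in Theorem 2. For $N=6$ we have $\tan\psi=\sqrt{12}-\sqrt{11}$, and (14) reads $0.396\ldots\le0.442\ldots$. Part (i) and (15) give
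$$0.894\ldots=\frac2{\sqrt5}\le s^*(3/4)\le\frac{3\sqrt3-\sqrt{11}}2=0.939\ldots<s^\circ(3/4)=0.942\ldots.$$

**Remark 7** The loss in (iv) comes from damping after the projection. Suppose instead that $y=P_C(x-\gamma Bx)$, which is the same point when $C=H$. Then (4) gives $\langle Bx,t-y\rangle\ge\gamma^{-1}\langle x-y,t-y\rangle$. Inserting this in the first display of Step 1 and completing the square yields
$$\|x-x^*\|^2-\|t-x^*\|^2\ge\|x-y\|^2-\Big\|\frac\mu\gamma(x-y)-(Bx-By)\Big\|^2\ge\Big(\frac{\kappa}{\gamma^2}-s^2\Big)\|x-y\|^2.$$
That variant is thus Fejér monotone on every $C$ throughout the range $s<s^\circ(\gamma)$.

## 4 Applications

We return to (1). The notation of Section 3 refers to the $n$th iteration, and we omit the index when convenient.

The first result allows arbitrary variation of the parameters within a smaller range. For $\gamma_*=3/4$ it covers the bounds $\gamma_n>3/4$ and $b<1/(2k)$ of Theorem 2, with no limit condition on $\gamma_n$.

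**Theorem 8** *Let $\Omega_A\ne\emptyset$, $1/2<\gamma_*\le\gamma_n\le1$ and $0<a\le\lambda_n\le b$, where $bk<2\gamma_*-1$. Then the iteration $x_{n+1}=t_n$ converges weakly to a point of $\Omega_A$.*

*Proof* The function $V$ now depends on $n$, so we replace $G$ by the square of the tangent residual $R(x)=\operatorname{dist}(0,Ax+N_C(x))$ of [2]. We also use
$$W=\|d\|^2+\|v\|^2+2\langle e,d\rangle,$$
which for $\gamma=1$ is a multiple of the Lyapunov function of [15].

If $\zeta\in N_C(x)$, then $\langle\zeta,u\rangle\ge0$, and (7) gives $G(x)\le\|Bx+\lambda\zeta\|^2$. Also
$$G(x)=2\langle By+e,d\rangle+\|v\|^2-\|d\|^2+2D,$$
and $\langle By,d\rangle\ge\|d\|^2$ by (4). Hence $W\le G(x)\le\lambda^2R(x)^2$.

Since $d-By\in N_C(t)$, relation (9) gives
$$\lambda^2R(t)^2\le\|d+e-f\|^2\le W-\|v\|^2+s^2\|\mu u-v\|^2\le W+\frac{s^2\mu^2}{1-s^2}\|u\|^2.$$
Put $\rho=(1-\gamma_*)b^2$. Then $\rho/\lambda^2\ge\mu$ and $1-s^2\ge1-bk\ge1-\gamma_*$. Therefore
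$$\rho\big(R(x)^2-R(t)^2\big)\ge\mu\big(G(x)-W\big)-\mu bk\|u\|^2.\tag{16}$$

A direct expansion gives
$$M-\mu W=\kappa\|u\|^2+\big(\|v\|^2-2\langle e,v\rangle\big)+2\mu\big(\langle e,v\rangle-\|v\|^2\big)+2\mu\langle u,v\rangle.$$
By (9), $\|2v-e\|\le\|e\|$ and $\langle e,u\rangle\ge0$, so $2\langle u,v\rangle\ge-\|u\|\|e\|$. Thus
$$M-\mu W\ge(\kappa-\gamma^2s^2-\mu\gamma s)\|u\|^2\ge(\kappa-\gamma bk)\|u\|^2.$$
For $x^*\in\Omega_A$ let $U(x)=\|x-x^*\|^2+\rho R(x)^2$. The last inequality, (10) and (16) yield
$$U(x_{n+1})\le U(x_n)-(2\gamma_n-1-bk)\|u_n\|^2.$$
Hence $\{x_n\}$ is bounded, $u_n\to0$ and $U(x_n)$ converges. By (9), $aR(x_{n+1})\le\|d_n+e_n-f_n\|\le4\|u_n\|\to0$, so $\|x_n-x^*\|$ converges. Lemma 4 and Proposition 3(a) finish the proof. □

Once $S$ is present, no constant damping is safe.

**Example 9** Let $\gamma_n=\gamma<1$, $\lambda_n=\lambda>0$ and $\alpha_n=0$. Take $C=\mathbb R_+^2$ and $A(\xi,h)=k(-h,\xi)$, so that $\Omega_A=\mathbb R_+\times\{0\}$. Starting from $x_0=(1,\mu s)$, we compute
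$$p_0=(1+\mu s^2,0),\qquad y_0=(1+\gamma\mu s^2,\mu^2s),\qquad t_0=(1+\mu^2s^2,0).$$
Thus $\|t_0\|>\|x_0\|$, and (3) is not Fejér monotone.

Now let $S$ be the projection onto the ray through $x_0$. Then $F(S)\cap\Omega_A=\{0\}$ and $St_0=x_0$, so $z_0=x_0$. The iteration $x_{n+1}=z_n$ stays at $x_0$ forever. So does (2), for any $\varepsilon_n\ge0$, because $C_n=Q_n=C$. In particular, the hypothesis $\gamma_n\to1$ cannot be omitted from Theorem 2.

We next determine how fast the damping must vanish. Put $\delta_n=\alpha_n+1-\gamma_n$.

**Theorem 10** *Let $\lambda_n\in[a,b]\subset(0,1/k)$ and $\beta_n\in[c,c']\subset(0,1)$, and consider the iteration $x_{n+1}=z_n$.*

(i) *If $\sum\delta_n^2<\infty$ and $F(S)\cap\Omega_A\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $F(S)\cap\Omega_A$.*

(ii) *There are a closed convex cone $C\subset\mathbb R\times\ell^2$ and linear mappings $A,S$, depending only on $k$ and with $F(S)\cap\Omega_A\ne\emptyset$, such that the following holds. Whenever $\{\delta_n\}$ is nonincreasing and $\sum\delta_n^2=\infty$, some $x_0\in C$ gives $\|x_n\|\to\infty$.*

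*Proof* (i) Let $x^*\in F(S)\cap\Omega_A$. Inequality (11) with $\gamma=0$ gives $\|p-x^*\|^2\le\|x-x^*\|^2+2\|Bx\|\|u\|$. By convexity, $\|y-x^*\|^2$ obeys the same bound. Since $z_n$ is a convex combination of $x$, $y$ and $St$,
$$\|z_n-x^*\|^2\le(1-\alpha-\beta)\|x-x^*\|^2+\alpha\|y-x^*\|^2+\beta\|St-x^*\|^2-\beta\|St-z_n\|^2.$$
Use $\|St-x^*\|\le\|t-x^*\|$ and (11). With $\chi=c(1-b^2k^2)$, we get
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2+2\delta_nb\|Ax_n\|\|u_n\|-\chi\|u_n\|^2-c\|St_n-z_n\|^2.\tag{17}$$

Let $r_n=1+\|x_n-x^*\|^2$. By Young's inequality and the Lipschitz continuity of $A$, there is a constant $L$ such that
$$r_{n+1}\le(1+L\delta_n^2)r_n-\tfrac12\chi\|u_n\|^2-c\|St_n-z_n\|^2.$$
Since $\sum\delta_n^2<\infty$, it follows that $r_n$ converges, $u_n\to0$ and $St_n-z_n\to0$. Moreover,
$$z_n-x_n=\beta_n(St_n-x_n)-\alpha_n\gamma_nu_n,\qquad \|Sx_n-x_n\|\le\|St_n-x_n\|+2\|u_n\|,\tag{18}$$
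where we used $\|d_n\|\le2\|u_n\|$. The first relation gives $(1-\beta_n)(St_n-x_n)\to0$. As $\beta_n\le c'<1$, the second gives $Sx_n-x_n\to0$. Lemma 4 and Proposition 3 now apply.

(ii) Write the points of $\mathbb R\times\ell^2$ as $(\xi;h(0),h(1),\dots)$, and let $C$ be the cone of points with nonnegative coordinates. Define
$$A(\xi;h)=k\,(-h(0);\xi,0,0,\dots),\qquad S(\xi;h)=(\xi;h(1),h(2),\dots).$$
Then $A$ is skew and $k$-Lipschitz, $S$ is nonexpansive, and $0\in F(S)\cap\Omega_A$.

Put $g_j=\delta_j/\sum_{i\le j}\delta_i^2$. This sequence is positive and nonincreasing. By the Abel–Dini theorem,
$$\sum g_j^2<\infty,\qquad\sum\delta_jg_j=\infty.$$
Start from $x_0=(g_0/(ak);g)$, and write $x_n=(\xi_n;h_n)$.

At a point $(\xi;h)\in C$ with $s\xi\ge h(0)$, direct computation gives
$$y=\big(\xi+\gamma sh(0);\,\mu h(0),h(1),\dots\big),\qquad t=\big(\xi+\mu sh(0);\,0,h(1),\dots\big).$$
The next iterate is therefore given by
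$$\begin{aligned}\xi^+&=\xi+s(\alpha\gamma+\beta\mu)h(0),\\ h^+(0)&=(1-\beta-\alpha\gamma)h(0)+\beta h(1),\\ h^+(j)&=(1-\beta)h(j)+\beta h(j+1),\qquad j\ge1.\end{aligned}$$
By induction, $\xi_n\ge\xi_0$ and $0\le h_n(j)\le g_0$, so these formulas hold at every iteration. A second induction gives $h_n(j)\ge g_{n+j}$ for $j\ge1$. Hence $h_n(0)\ge cg_n$ for all $n$.

Finally, $\alpha\gamma+\beta\mu\ge c\max\{\alpha,\mu\}\ge c\delta/2$. Thus
$$\xi_{n+1}-\xi_n\ge\tfrac12akc^2\,\delta_ng_n,$$
and $\xi_n\to\infty$. □

Estimate (17) also sharpens the hybrid method. The tolerance $\varepsilon_n$ can be made quadratic in the damping, and the full range $b<1/k$ is available.

**Theorem 11** *Let $F(S)\cap\Omega_A\ne\emptyset$, $\lambda_n\in[a,b]\subset(0,1/k)$, $\beta_n\ge c>0$ and $\delta_n\to0$. With*
$$\varepsilon_n=\frac{\delta_n^2b^2\|Ax_n\|^2}{c(1-b^2k^2)},$$
*the iteration (1)–(2) is well defined and converges strongly to $q=P_{F(S)\cap\Omega_A}x_0$.*

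*Proof* The derivation of (17) did not use $\beta_n\le c'$. Maximizing its right side over $\|u_n\|$ shows that $F(S)\cap\Omega_A\subseteq C_n$. We continue as in [3].

The sets $C_n$ and $Q_n$ are closed and convex, $Q_0=C$, and $C_n\cap Q_n\subseteq Q_{n+1}$ by (4). By induction, $F(S)\cap\Omega_A\subseteq C_n\cap Q_n$. Hence the iterates exist and $\|x_n-x_0\|\le\|q-x_0\|$. In particular, $\varepsilon_n\to0$.

Since $x_{n+1}\in Q_n$,
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,$$
so $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, also $z_n-x_n\to0$. Now (17) gives $u_n\to0$, and (18) gives $Sx_n-x_n\to0$. Thus every weak cluster point of $\{x_n\}$ lies in $F(S)\cap\Omega_A$.

The bound $\|x_n-x_0\|\le\|q-x_0\|$ implies $\|x_n-q\|^2\le2\langle x_0-q,x_n-q\rangle$. By (4), applied to $F(S)\cap\Omega_A$, the right side has nonpositive upper limit. Hence $x_n\to q$. □
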